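\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ve}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Every Stabilizing Luenberger Gain Yields a Homogeneous Observer for an Observable MIMO System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous observer for an observable linear multi-input multi-output (MIMO) system is constructed from an arbitrary stabilizing Luenberger gain. It has one scalar state besides the state estimate, and it needs no output filter. Its degree may be any $\nu\geq-1/\tilde n$, where $\tilde n$ is the observability index. The given gain acts while a normalized output error is below a threshold. Above the threshold it is blended with an auxiliary gain, found from an always feasible linear matrix inequality (LMI). The adaptation rates of the scalar state are subject to an explicit restriction. For the lowest degree and sufficiently slow adaptation, matched perturbations are rejected if their bound is below the reciprocal of the peak gain of the linear observer, and they can cause divergence if it is above. A modified observer converges in an assignable fixed time for every strongly observable system with a bounded perturbation.
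\end{abstract}

\section{Introduction}
An observer recovers the state of a plant from its inputs and measured outputs. For a linear observer \cite{Luenberger} the admissible gains are known completely: the error matrix has to be Hurwitz, and this is equivalent to an LMI \cite{Boyd}. Such an observer converges only asymptotically and, in general, does not reject unknown bounded inputs. Homogeneous observers, including high order sliding mode (HOSM) ones, can overcome both limitations \cite{Levant03,Perruquetti,APA08}.

A vector field is homogeneous if a group of dilations maps it to scalar multiples of itself. The exponent of the multiplier is called the degree. A homogeneous asymptotically stable system converges in a finite time if its degree is negative, and it reaches any neighborhood of the origin in a fixed time if the degree is positive \cite{Bhat,APA08}.

Much less is known about the admissible gains of homogeneous observers. A continuity argument allows the gain of a linear observer to be kept when the degree is near zero \cite{Bhat,Perruquetti}; see \cite{Wang,Zimenko} for upgrade procedures and MIMO designs. For Levant's differentiator, whose degree is far from zero, there are recursive \cite{CruzMoreno,Aldana} and closed-form \cite{Seeber23} sufficient conditions, as well as computer-assisted certificates for low orders \cite{Zapf}. To our knowledge, a sharp gain condition is available only for the super-twisting algorithm \cite{SeeberHorn}. Exact observers for strongly observable systems \cite{Niederwieser,Melendez} and fixed-time differentiators \cite{Moreno22} also rely on specially selected gains.

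The closest work is that of Ping, Zimenko, Polyakov and Efimov \cite{Ping}, which builds on \cite{Jbara,Nekhoroshikh}. For a plant with $n$ states and $k$ outputs, they add an output filter and a scaling variable, and obtain an observer of order $n+k+1$. Their Theorem~3 states finite-time stability for negative degrees, down to the discontinuous one, under an always feasible LMI. This LMI requires a single quadratic form to be a Lyapunov function of the linear error system and to be monotone along the dilation. Some stabilizing gains are thereby excluded, and for some of them that observer diverges (see Section~\ref{sec:ex}). Perturbations are covered in \cite{Ping} if they are small enough and enter at the ends of the longest observability chains.

\textit{Contributions}:
\begin{itemize}
\item For an observable plant, \emph{every} stabilizing linear gain is turned into a homogeneous observer of order $n+1$ and of any degree $\nu\geq-1/\tilde n$ (Theorem~\ref{thm:main}). The price is a restriction on the adaptation rates and a gain schedule for large normalized errors. For gains satisfying an LMI of the type used in \cite{Ping}, neither is needed (Corollary~\ref{cor:lmi}).
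\item For the HOSM degree, matched perturbations and slow adaptation, the perturbation threshold of this observer is found exactly, for plants of any order (Theorem~\ref{thm:sharp}). If the perturbation matrix has rank $k$, this characterizes the admissible gains, apart from a case of equality.
\item The same tuning gives exact estimation in an assignable fixed time for every strongly observable plant with a bounded perturbation (Theorem~\ref{thm:fixed}).
\end{itemize}
Several ingredients are borrowed. The scaling variable and the scaled error follow \cite{Ping} and, earlier, dynamic high-gain and prescribed-time observers \cite{Praly,APA09,Holloway}. Enlarging the scale when the output leaves a given range resembles the zooming of \cite{Brockett}. The gains are interpolated as in \cite{Stilwell}, and a local and a global Lyapunov function are joined in the spirit of \cite{AndrieuPrieur}. Robustness is derived by the contraction argument of \cite{Levant05}.

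Sections~\ref{sec:ps} and \ref{sec:hom} contain the problem statement and the preliminaries. The results are given in Section~\ref{sec:obs} and illustrated in Section~\ref{sec:ex}. The proofs are collected in the Appendix, after the conclusions.

\textit{Notation}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\mathcal B$ is the closed unit ball; $\He(M)=M+M^\top$; $\theta^{M}=e^{M\ln\theta}$; $a_+=\max\{a,0\}$ and $\chi(a)=\min\{1,a_+\}$; $J_n$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere; $c$ denotes a positive constant that may change from line to line.

\section{Problem Statement}\label{sec:ps}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Eq,\qquad y=Cx,\qquad |q(t)|\leq\bar q,\qquad t\geq0,
\end{equation}
where $x(t)\in\R^n$, $y(t)\in\R^k$ and $\rank C=k$. The input $u$ is known. The perturbation $q$ is an unknown measurable function of time, which may be generated by a bounded nonlinearity.

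\begin{definition}
A system with inputs $u,y$ and state $(z,\zeta)\in\Omega=\R^n\times[0,\infty)$ is a homogeneous observer of degree $\nu$ if, for every admissible $q$, the error $X=(e,\zeta)$ with $e=z-x$ solves an inclusion $\dot X\in\mathcal F(X)$ that is homogeneous of degree $\nu$ and globally uniformly asymptotically stable on $\Omega$.
\end{definition}
This is the notion used in \cite{Ping}, with the internal variable confined to an invariant half-line. Stability properties always refer to all solutions.

Given a gain $L^{\rm lin}$ for which $A+L^{\rm lin}C$ is Hurwitz, we look for a homogeneous observer of a prescribed degree that uses this gain after a transient. We then ask which bounds $\bar q$ and which matrices $E$ can be tolerated, and how measurement noise affects the estimate.

\section{Generalized homogeneity}\label{sec:hom}
\subsection{Dilations and homogeneous inclusions}
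We use dilations $\dn(s)=e^{sG}$, $s\in\R$, with a diagonal generator $G\succ0$. The associated homogeneous norm is $\|X\|_{\dn}=\max_j|X_j|^{1/G_{jj}}$. An inclusion $\dot X\in\mathcal F(X)$ is $\dn$-homogeneous of degree $\nu$ if $\mathcal F(\dn(s)X)=e^{\nu s}\dn(s)\mathcal F(X)$ for all $s$ and $X$. In this case $\dn(s)X(e^{\nu s}t)$ is a solution whenever $X(t)$ is.

\subsection{Homogeneous normal form}
The triple $(A,E,C)$ is \emph{strongly observable} if
$\rank\left(\begin{smallmatrix}sI-A&-E\\C&0\end{smallmatrix}\right)=n+\rank E$ for all complex $s$. For $E=0$ this is the usual observability. We use the canonical form of Morse, which for $E=0$ is the dual Brunovsk\'y form.

\begin{lemma}[\cite{Morse}]\label{lem:form}
Let $(A,E,C)$ be strongly observable. After invertible linear changes of the state and output coordinates, there are matrices $L_0,K$ and integers $n_1,\dots,n_k\geq1$ such that
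\[
A+L_0C=A_0+EK,\qquad A_0=\diag(J_{n_1},\dots,J_{n_k}),
\]
$(Cx)_i$ is the first coordinate of the $i$-th block of $x$, and $E$ vanishes outside the last rows of the blocks.
\end{lemma}

We work in these coordinates, so $|Cx|\leq|x|$. We call $E$ \emph{matched} if this form exists with $K=0$, and in that case we take $K=0$. The condition on $E$ in \cite[Corollary~2]{Ping} is the special case of a matched $E$ acting on the longest blocks only.

Put $\tilde n=\max_in_i$; for $K=0$ this is the observability index. Let $g_i=\tilde n-n_i$ if $E$ acts on the $i$-th block, and $g_i=0$ otherwise. Define $G_y=\diag(g_1,\dots,g_k)$, and let $G_0$ be the diagonal matrix whose $i$-th block is $\diag(g_i,g_i+1,\dots,g_i+n_i-1)$. Then $0\preceq G_0\preceq(\tilde n-1)I$, and for all $\theta>0$
\begin{equation}\label{eq:id}
\theta^{-G_0}A_0\theta^{G_0}=\theta A_0,\qquad C\theta^{G_0}=\theta^{G_y}C,\qquad \theta^{G_0}E=\theta^{\tilde n-1}E.
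\end{equation}
For $\nu\geq-1/\tilde n$ the matrix $G_{\dn}=I+\nu G_0=\diag(r_1,\dots,r_n)$ generates a dilation $\dn$. The weights of the outputs are $\bar r_i=1+\nu g_i$. The number $p=\max\{1,1+\tilde n\nu\}$ satisfies $p>\nu$ and $p\geq\bar r_i$ for all $i$.

\section{Homogeneous observer with dynamic scaling}\label{sec:obs}
\subsection{Basic ideas of the design}
The homogeneous design is carried out in the following setting.
\begin{assumption}\label{as}
The pair $(A,C)$ is observable, and either $E=0$ and $\nu\geq-1/\tilde n$, or $E$ is matched and $\nu=-1/\tilde n$.
\end{assumption}
The observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot z&=Az+Bu+L_0(Cz-y)+\xi\,\theta^{I+G_0}\varphi(w),\\
\dot\xi&=\xi\theta\,(\mu(w)-\gamma),\qquad\qquad w=\xi^{-1}\theta^{-G_y}(Cz-y),
\end{aligned}
\end{equation}
with $\theta=\xi^\nu$ and $\gamma>0$. The injection $\varphi$ and the growth rate $\mu=\mu_1+\mu_2$ are
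\begin{align}
\varphi(w)&=L(\sigma(|w|))\,w\min\{1,R/|w|\},&
\sigma(a)&=\chi\!\left(\tfrac{\ln(a/R_0)}{\ln(R/R_0)}\right),\quad\sigma(0)=0,\label{eq:phi}\\
\mu_1(w)&=\delta\,\chi(|w|-1),&
\mu_2(w)&=\kappa\,\chi(|w|-R)\sum_{i=1}^k(1+|w_i|)^{p/\bar r_i}.\label{eq:mu}
\end{align}
Here $1\leq R_0<R$, $\delta\geq0$, $\kappa>0$, and $L(s)$, $s\in[0,1]$, is a smooth path of gains with $L(0)=L$. Thus $\varphi$ is bounded and globally Lipschitz, and
\begin{equation}\label{eq:prop}
\varphi(w)=Lw\ \text{ for }|w|\leq R_0,\qquad \mu(w)=0\ \text{ for }|w|\leq1,\qquad \mu_2(w)\geq\kappa(|w|-R)_+ .
\end{equation}
For $\xi=1$ and $|Cz-y|\leq R_0$, the first equation of \eqref{eq:obs} is the linear observer with the gain $L^{\rm lin}=L_0+L$.

The singularity at $\xi=0$ is removed by taking $\zeta=\xi^{p-\nu}$ as the state. The error then satisfies
\begin{equation}\label{eq:err}
\dot e\in A_0e+\xi^{\nu}\dn(\ln\xi)\varphi(w)+\bar qE\mathcal B,\qquad
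\dot\zeta=(p-\nu)\,\xi^p(\mu(w)-\gamma).
\end{equation}
Since $\xi^p(1+|w_i|)^{p/\bar r_i}=(\xi^{\bar r_i}+|(Ce)_i|)^{p/\bar r_i}$, the second equation extends continuously by
\begin{equation}\label{eq:zero}
\dot\zeta=(p-\nu)\kappa\sum_{i=1}^k|(Ce)_i|^{p/\bar r_i}\qquad\text{at }\zeta=0.
\end{equation}
Let $\Pi=\lim_{\xi\to0}\xi^\nu\dn(\ln\xi)$. This matrix is zero for $\nu>-1/\tilde n$. For $\nu=-1/\tilde n$ it is a diagonal projector supported on last coordinates of blocks, and $\Pi E=E$. At $\zeta=0$ the injection term is defined as the closed convex hull of $\Pi\varphi(\R^k)$. The right-hand side of \eqref{eq:err} is then upper semicontinuous with compact convex values, so solutions exist \cite{Filippov}. By \eqref{eq:zero} they stay in $\Omega$.

While $\xi>0$, introduce the scaled error $\ve=\xi^{-1}\theta^{-G_0}e$ and the time $\tau$ with $d\tau=\theta\,dt$. A prime denotes $d/d\tau$. By \eqref{eq:id},
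\begin{equation}\label{eq:scaled}
\ve'=A_0\ve+\varphi(w)-(\mu(w)-\gamma)G_{\dn}\ve+Ev,\qquad w=C\ve,\qquad(\ln\xi)'=\mu(w)-\gamma,
\end{equation}
where $v=-q$. If $\ve$ is bounded and $|w|\leq1$ eventually, then $\xi\to0$ and $e\to0$.

The difficulty lies in the term $-\mu G_{\dn}\ve$. The rate $\mu$ has to be unbounded, so that $\xi$ can leave zero, and for a general stabilizing gain this term can be destabilizing. We therefore let $\mu$ be large only for $|w|>R$, where an auxiliary gain compatible with the dilation is in use. The passage between the two gains is spread over a long interval of $\ln|w|$. The gain selected from the measured $|w|$ then has nearly the same effect as the one that would be selected from the unknown $|\ve|$.

\subsection{Main results}
For $\rho\geq0$ put $A_\rho=A_0+\rho G_{\dn}$ and consider two independent LMIs:
\begin{align}
\He(PA_\rho+YC)&\preceq-2I,\qquad P\succeq I,\label{eq:lmi1}\\
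\He(\hat PA_\rho+\hat YC)&\preceq-2I,\qquad \hat P\succeq I,\qquad \He(\hat PG_{\dn})\succeq2I.\label{eq:lmi2}
\end{align}
The gains $L=P^{-1}Y$ given by \eqref{eq:lmi1} are exactly those for which $F=A_\rho+LC$ is Hurwitz. The LMI \eqref{eq:lmi2} supplies the auxiliary gain and places no restriction on $L$. The peak gain from the perturbation to the output error is
\[
h(F)=\sup\left\{\left|\int_0^\tau Ce^{F(\tau-s)}Ev(s)\,ds\right|:\ \tau\geq0,\ |v(\cdot)|\leq1\right\}\in[0,\infty].
\]
Given solutions of \eqref{eq:lmi1} and \eqref{eq:lmi2}, the observer is tuned as follows:
\begin{equation}\label{eq:tune}
\begin{gathered}
P(s)=(1-s)P+s\hat P,\qquad L(s)=P(s)^{-1}\big((1-s)Y+s\hat Y\big),\\
b=\max\{\|P\|,\|\hat P\|\},\qquad
\ell=\max_{s\in[0,1]}\Big(\|L(s)\|+\big\|\tfrac{dL(s)}{ds}\big\|\Big),\qquad
\Lambda=4b(\ell+\|A_\rho\|+1),\\
R_0=8b^{3/2}(1+\bar q\|E\|),\qquad R=R_0e^{\Lambda},\qquad\kappa\geq\|\hat Y\|,\\
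h_1=\int_0^\infty\|Ce^{F\tau}\|\,d\tau,\qquad
\lambda=\min\left\{\frac1{8b},\ \frac{1-\bar q\,h(F)}{2h_1R_0}\right\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and $\rho\geq0$. Let $L$ be any gain such that $F=A_\rho+LC$ is Hurwitz and $\bar q\,h(F)<1$ (the latter is void for $E=0$). Then \eqref{eq:lmi1} with $Y=PL$ and \eqref{eq:lmi2} are feasible. For the tuning \eqref{eq:tune} and any $\gamma>0$, $\delta\geq0$ with
\begin{equation}\label{eq:slow}
\|G_{\dn}\|\,(|\gamma-\rho|+\delta)\leq\lambda,
\end{equation}
the error system \eqref{eq:err} has the following properties.
\begin{itemize}
\item[1)] It is homogeneous of degree $\nu$ with respect to $\tilde\dn(s)=\diag(\dn(s),e^{(p-\nu)s})$.
\item[2)] For $\nu>-1/\tilde n$ it is a differential equation with a continuous right-hand side.
\item[3)] It is globally uniformly asymptotically stable on $\Omega$. The convergence is finite-time for $\nu<0$ and exponential for $\nu=0$. For $\nu>0$ each neighborhood of the origin is reached in a time bounded independently of the initial state.
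\item[4)] Each solution with $X(0)\neq0$ satisfies $\xi>0$ and $|w|\leq1$, and hence $\varphi(w)=Lw$, from some instant on, until it reaches the origin (if it does).
\end{itemize}
\end{theorem}

For $\rho=0$ and $L=L^{\rm lin}-L_0$ we have $F=A+L^{\rm lin}C$, so every stabilizing Luenberger gain is covered. For $\rho>0$ the choice $\gamma=\rho$, $\delta=0$ always satisfies \eqref{eq:slow}. Any bound $\bar q$ can be handled with any stabilizing gain. Indeed, multiplying the state and the output by a common constant preserves the normal form and $F$, and multiplies $E$ and $h(F)$ by this constant.

A filter can still be used. Add $\dot\psi=Cz-y+(\text{injection})$ to the observer and form $w$ from $\psi$. Then $(\psi,e,\zeta)$ obeys \eqref{eq:err} for the pair
$\bar A_0=\left(\begin{smallmatrix}0&C\\0&A_0\end{smallmatrix}\right)$, $\bar C=(I_k\ \ 0)$,
whose blocks have sizes $n_i+1$. In this setting, which is that of \cite[Theorem~3]{Ping}, Theorem~\ref{thm:main} admits all degrees $\nu\geq-1/(\tilde n+1)$ and all gains $\bar L$ with $\bar A_0+\bar L\bar C$ Hurwitz.

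The constants in \eqref{eq:tune} are conservative. In particular, $R$, which determines the bound of the discontinuous term, can be very large. If $L$ is free to be chosen, the schedule can be dropped and $R=1$ suffices.

\begin{corollary}\label{cor:lmi}
Let Assumption~\ref{as} hold. For any $\alpha>0$, $\gamma>0$ and $\bar q\geq0$ the LMI
\begin{equation}\label{eq:lmi3}
\begin{pmatrix}\He(PA_\gamma+YC)+\alpha P&\bar qPE\\ \bar qE^\top P&-\alpha I\end{pmatrix}\prec0,\qquad P\succ C^\top C,\qquad\He(PG_{\dn})\succ0
\end{equation}
is feasible. For any of its solutions, the properties 1)--4) of Theorem~\ref{thm:main} hold with
\[
L=P^{-1}Y,\quad\varphi(w)=Lw\min\{1,1/|w|\},\quad R=1,\quad\delta=0,\quad\kappa\geq\frac{2\|Y\|}{\lambda_{\min}(\He(PG_{\dn}))}.
\]
If $\nu<0$, $\xi(0)>0$ and $\ve(0)^\top P\ve(0)\leq1$, then $X(t)=0$ for $t\geq\xi(0)^{-\nu}/(|\nu|\gamma)$.
\end{corollary}

The next theorem shows that the conditions on $L$ in Theorem~\ref{thm:main} are sharp when the adaptation is slow.

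\begin{theorem}\label{thm:sharp}
Let $E$ be matched, $\bar q>0$, $\nu=-1/\tilde n$ and $\delta=\sqrt\gamma$. Let $L$ be any gain and $F=A_0+LC$.
\begin{itemize}
\item[1)] If $F$ is Hurwitz and $\bar q\,h(F)<1$, then \eqref{eq:err}, tuned by \eqref{eq:tune} with $\rho=0$, is globally uniformly finite-time stable for all sufficiently small $\gamma>0$.
\item[2)] Let $\bar q\,h(F)>1$. Fix any $1\leq R_0<R$, $\kappa>0$ and any smooth path $L(s)$ with $L(0)=L$. Then for all sufficiently small $\gamma>0$ and every initial state with $\xi(0)>0$, some perturbation with $|q|\leq\bar q$ makes $e$ unbounded.
\item[3)] If $\rank E=k$ and $F$ is not Hurwitz, then $h(F)=\infty$, so 2) applies.
\end{itemize}
\end{theorem}
This theorem concerns the observer \eqref{eq:obs}, whose growth rate $\mu$ becomes positive at $|w|=1$. It makes no claim about Levant's differentiator, or about the case $\bar q\,h(F)=1$.

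If $E$ is not matched, the error equation contains the additional term $EKe$. This term is dominated when the bandwidth $\theta$ is kept large. Letting $\theta$ grow with $\xi$ also gives a uniform settling time. The resulting observer is not homogeneous, but it coincides with the previous one for small $\xi$.

\begin{theorem}\label{thm:fixed}
Let $(A,E,C)$ be strongly observable, $\nu=-1/\tilde n$ and $\rho=0$. Let $L$ be any gain such that $F=A_0+LC$ is Hurwitz and $\bar q\,h(F)<1$. The LMI \eqref{eq:lmi2} remains feasible together with $\He(\hat P(I+G_0/\tilde n))\succeq2I$. Use such a solution in \eqref{eq:tune}, and let $\gamma>0$, $\delta\geq0$, $\gamma+\delta\leq\lambda/4$. Then there is $\tau^*<\infty$ with the following property. For every $\theta_0\geq\max\{1,2\|EK\|/\lambda\}$, the error system of the observer \eqref{eq:obs} with
\begin{equation}\label{eq:theta}
\theta=\max\{\xi^{-1/\tilde n},\ \theta_0^2\,\xi^{1/\tilde n}\}
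\end{equation}
is Lyapunov stable, and for all initial states in $\Omega$ and all $|q|\leq\bar q$
\[
X(t)=0\qquad\text{for }t\geq\frac{\tau^*+2\tilde n/\gamma}{\theta_0}.
\]
\end{theorem}
Strong observability cannot be weakened here if $\bar q>0$, for a standard reason. Without it there are complex $s_0,x_0,q_0$ with $(s_0I-A)x_0=Eq_0$, $Cx_0=0$ and $\mathrm{Re}\,x_0\neq0$. For $u=0$, any $T>0$ and small $c$, the pair $(x,q)=c\,\mathrm{Re}\big(e^{s_0(t-T)}(x_0,q_0)\big)$ is admissible on $[0,T]$. It has $y\equiv0$ and $x(T)\neq0$, so no causal observer can distinguish it from the zero solution by the time $T$.

\subsection{Robustness analysis}
Suppose now that
\[
\dot x=Ax+Bu+Eq+q_x,\qquad y=Cx+q_y,
\]
where $q_x$ and $q_y$ are measurable and essentially bounded. In \eqref{eq:err} and \eqref{eq:zero} the output error $Ce$ is replaced by $Ce-q_y$, and the term $d=-q_x-L_0q_y$ is added to $\dot e$. Input-to-state stability (ISS) means that $|X(t)|$ is bounded by a $\mathcal{KL}$ function of $(|X(0)|,t)$ plus a $\mathcal K$ function of $\|(q_x,q_y)\|_{L^\infty}$.

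\begin{corollary}\label{cor:iss}
Let the observer be designed as in Theorem~\ref{thm:main} or Corollary~\ref{cor:lmi}. For $\nu>-1/\tilde n$ the error system is ISS. For $\nu=-1/\tilde n$ the ISS estimate holds for all initial states, provided that $\|\Pi d\|_{L^\infty}$ does not exceed some $c_0>0$. If $\nu\leq0$, $q_x=0$ and $\|q_y\|_{L^\infty}$ is small enough, then
\[
\limsup_{t\to\infty}|e_j(t)|\leq c\,\|q_y\|_{L^\infty}^{r_j},\qquad j=1,\dots,n.
\]
\end{corollary}
For one chain of integrators and $\nu=-1/n$ the exponents are $r_j=1-(j-1)/n$, the same as for Levant's differentiator \cite{Levant03}.

\section{Examples}\label{sec:ex}
\textit{A gain that the earlier designs cannot use.} Consider the planar double integrator $\dot x_1=x_2$, $\dot x_2=q$, $y=x_1$, and identify $\R^2$ with $\mathbb C$. For $\nu=-1/2$ we have $G_{\dn}=\diag(1,1/2)$. Let
\[
a=\frac{3+55\mathrm i}{9},\qquad\omega=1-\frac{40\mathrm i}{9},\qquad L=-\begin{pmatrix}2a\\a^2\end{pmatrix}.
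\]
The characteristic polynomial of $F=A_0+LC$ is $(s+a)^2$, so $F$ is Hurwitz. Moreover, $(\omega+a)^2=\big(\frac{4+5\mathrm i}{3}\big)^2=-\omega$, that is, $\omega(\omega+1+2a)=-a^2$. The conventional homogeneous observer with this gain has, for $q=0$, the error equation
\[
\dot e_1=e_2-2a\,|e_1|^{-1/2}e_1,\qquad\dot e_2=-a^2|e_1|^{-1}e_1.
\]
It has the unbounded solution $e_1=t^{\omega+1}$, $e_2=(\omega+1+2a)t^{\omega}$, for which $|e_1|=t^2$.

The same matrices describe the filtering observer of \cite{Ping} for the plant $\dot x=0$, $y=x\in\R^2$. The matrix $F-2G_{\dn}$ has the imaginary eigenvalue $\omega-1$, with the eigenvector $(1,\omega+1+2a)^\top$. Hence no $P\succ0$ satisfies both $\He(PF)\preceq0$ and $\He(PG_{\dn})\succ0$, and the LMI of \cite{Ping} excludes $L$. That observer in fact diverges with this gain: in its notation, $(\psi,z-x,\xi)=(\sqrt2e_1,\sqrt2e_2,t^4)$ is a solution for every $\gamma$.

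Theorem~\ref{thm:main} does apply to this gain. Since $h(F)=\int_0^\infty|\tau e^{-a\tau}|\,d\tau=9$, the threshold in Theorem~\ref{thm:sharp} is $\bar q=1/9$.

\smallskip
\textit{Differentiators of any order.} Let $y^{(n)}=q$ be scalar and $L=-(l_1,\dots,l_n)^\top$. Then $h(F)$ is the $L^1$ norm of the impulse response of $1/(s^n+l_1s^{n-1}+\dots+l_n)$. If all poles are real and negative, this response is a convolution of positive exponentials, so $h(F)=1/l_n$. Under the slow adaptation of Theorem~\ref{thm:sharp}, the observer \eqref{eq:obs} is therefore exact for $\bar q<l_n$ and can diverge for $\bar q>l_n$, at every order $n$.

\section{Conclusions}
One scalar state and a scheduled injection suffice to turn any stabilizing gain of an observable MIMO system into a homogeneous observer of any degree $\nu\geq-1/\tilde n$. The monotonicity of the dilation is needed only for an auxiliary gain, which acts during transients. For matched perturbations and slow adaptation, the threshold of the HOSM version is determined by the peak gain of the linear observer. The design extends to fixed-time estimation of strongly observable systems. The exact threshold for a fixed adaptation rate, and less conservative values of $R$, remain to be found.

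\section{Appendix}
\subsection{Auxiliary lemmas}
Feasibility results of the following kind are known \cite{Praly,Ping}. We include a proof because several generators are needed at once.

\begin{lemma}\label{lem:feas}
Let $\mathcal G$ be a finite set of positive definite diagonal matrices. There is $c>0$ such that for every $\beta>0$ some $P\succeq2I$ and $Y$ satisfy
\[
\He(PA_0+YC)\preceq-\beta P,\qquad PEE^\top P\preceq cP,\qquad 0\prec\He(PG)\preceq cP\quad\forall G\in\mathcal G.
\]
\end{lemma}
\textit{Proof.} For a block of size $m$ and $\Theta>1$, put $c_j=\Theta^{j^2}$ and
\[
x^\top P_1x=\sum_{i=1}^mc_{2i}x_i^2-2\sum_{i=1}^{m-1}c_{2i+1}x_ix_{i+1}.
\]
With $x_0=x_1=0$,
\[
-x^\top P_1J_mx=\sum_{i=1}^{m-1}\big(c_{2i+1}x_{i+1}^2-c_{2i}x_ix_{i+1}+c_{2i-1}x_{i-1}x_{i+1}\big).
\]
We have $c_j=\Theta^{-1}\sqrt{c_{j-1}c_{j+1}}=\Theta^{-4}\sqrt{c_{j-2}c_{j+2}}$. So, after the diagonal is normalized to one, the matrices of these two forms and the matrices $\He(P_1G)$ have off-diagonal entries $O(1/\Theta)$. All of them are positive definite for large $\Theta$.

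Joining the blocks and rescaling, we obtain $P_1\succeq2I$ with $\He(P_1G)\succ0$ for $G\in\mathcal G$ and with $\He(P_1A_0)$ negative definite on $\ker C$. By Finsler's lemma \cite{Boyd}, $\He(P_1A_0+Y_1C)\preceq-\beta_1P_1$ for some $Y_1$ and $\beta_1>0$. For $\theta\geq1$ define
\[
S=\theta^{(\tilde n-1)I-G_0}\succeq I,\qquad P=SP_1S\succeq2I,\qquad Y=\theta SY_1\theta^{(\tilde n-1)I-G_y}.
\]
By \eqref{eq:id}, $\He(PA_0+YC)=\theta S\,\He(P_1A_0+Y_1C)S\preceq-\theta\beta_1P$. Also $\He(PG)=S\,\He(P_1G)S$. Finally, $SE=E$ gives $PEE^\top P\preceq\|E^\top P_1E\|P$. Thus $c$ does not depend on $\theta$, and it remains to take $\theta\geq\beta/\beta_1$. \hfill$\square$

\smallskip
The next two lemmas concern the system
\begin{equation}\label{eq:gen}
\ve'=A_\rho\ve+\varphi(w)-\mu_2(w)G(\tau)\ve+\Delta(\tau)\ve+Ev(\tau),\qquad w=C\ve,
\end{equation}
tuned by \eqref{eq:tune} with $\bar q\,h(F)<1$. The functions $G,\Delta,v$ are measurable, $\|\Delta\|\leq\lambda$ and $|v|\leq\bar q$. The function $G$ takes values in a finite set of diagonal matrices satisfying $\He(\hat PG)\succeq2I$.

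\begin{lemma}\label{lem:key}
Every solution of \eqref{eq:gen} is bounded. For each $N>0$ there is $\tau_N$, independent of $G,\Delta,v$, such that $|\ve(0)|\leq N$ implies $|w(\tau)|\leq1$ for all $\tau\geq\tau_N$.
\end{lemma}
\textit{Proof.} Let $s=\sigma(|\ve|)$ and $U=\ve^\top P(s)\ve$. The function $U$ is locally Lipschitz in $\ve$, and $|\ve|^2\leq U\leq b|\ve|^2$. Almost everywhere,
\[
\tfrac12U'=\ve^\top P(s)\ve'+\tfrac12s'\,\ve^\top(\hat P-P)\ve .
\]
Suppose that $U\geq R_0^2$. Then $|\ve|\geq8b(1+\bar q\|E\|)$, so
\begin{equation}\label{eq:small}
|\Delta\ve+Ev|\leq|\ve|/(4b).
\end{equation}
The convex combination of \eqref{eq:lmi1} and \eqref{eq:lmi2} gives $\ve^\top P(s)(A_\rho+L(s)C)\ve\leq-|\ve|^2$. We estimate the remaining part of $\ve^\top P(s)\ve'$, namely
\[
Q=\ve^\top P(s)\big(\varphi(w)-L(s)w-\mu_2(w)G\ve\big).
\]
If $|w|\leq R$, then $\mu_2=0$. Since $\sigma(a)$ is $1/\Lambda$-Lipschitz in $\ln a$ and $|w|\leq|\ve|$,
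\[
|\varphi(w)-L(s)w|\leq\frac\ell\Lambda\,|w|\ln\frac{|\ve|}{|w|}\leq\frac\ell\Lambda|\ve|,
\]
and so $Q\leq|\ve|^2/4$. If $|w|>R$, then $s=\sigma(|w|)=1$ and $|\ve|>1$, and \eqref{eq:prop} gives
\begin{equation}\label{eq:far}
Q\leq\big(\|\hat Y\||\ve|-\kappa|\ve|^2\big)(|w|-R)\leq0 .
\end{equation}

Next, $s'=0$ almost everywhere on the set where $|\ve|\geq R$. Where $|\ve|<R$ we have $\mu_2=0$, and \eqref{eq:small} yields
\[
|s'|\leq\frac{|\ve'|}{\Lambda|\ve|}\leq\frac{\|A_\rho\|+\ell+1}{\Lambda}=\frac1{4b}.
\]
As $\|\hat P-P\|\leq b$, these estimates add up to
\[
\tfrac12U'\leq\left(-1+\tfrac14+\tfrac14+\tfrac18\right)|\ve|^2 .
\]
Hence $U'\leq-U/(2b)$ whenever $U\geq R_0^2$. The solution is therefore bounded, and $U\leq R_0^2$ for $\tau\geq\tau_0=2b\,(\ln(bN^2/R_0^2))_+$.

From then on $|w|\leq|\ve|\leq R_0$, so $\ve'=F\ve+\Delta\ve+Ev$. By variation of constants,
\[
|w(\tau_0+\tau)|\leq R_0\|e^{F\tau}\|+h_1\lambda R_0+\bar q\,h(F)\leq R_0\|e^{F\tau}\|+\frac{1+\bar q\,h(F)}2 .
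\]
The right-hand side is below $1$ for all large $\tau$. \hfill$\square$

\begin{lemma}\label{lem:unif}
Let, in addition, $\rho=0$ and $\|\eta^{G_0}\Delta(\tau)\eta^{-G_0}\|\leq\lambda$ for all $\eta\in(0,1]$. Then $\tau_N$ in Lemma~\ref{lem:key} can be replaced by a constant $\tau^*$ independent of $N$.
\end{lemma}
\textit{Proof.} Fix $\eta\in(0,1]$, and put $\pi=\eta^{G_0}\ve$ and $W=\pi^\top\hat P\pi$. By \eqref{eq:id}, $|C\pi|\leq|w|$ and
\[
\pi'=\eta^{-1}A_0\pi-\mu_2G\pi+\eta^{G_0}\Delta\eta^{-G_0}\pi+\eta^{G_0}(\varphi(w)+Ev).
\]
Since $\varphi$ is bounded, \eqref{eq:lmi2} gives
\[
\tfrac12W'\leq-\eta^{-1}|\pi|^2+\eta^{-1}\|\hat Y\||\pi||C\pi|-\mu_2|\pi|^2+c(|\pi|^2+|\pi|),
\]
with $c$ independent of $\eta$. Let $|\pi|\geq c_1/\eta$, where $c_1=1+2\|\hat Y\|(R+1)$. If $\|\hat Y\||C\pi|\leq|\pi|/2$, the second term is at most $|\pi|^2/(2\eta)$. Otherwise $|w|\geq|C\pi|\geq(R+1)/\eta$, so $\mu_2\geq\kappa/\eta$ and the third term dominates the second. Hence there is $\eta_0>0$ such that
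\[
W'\leq-\frac{W}{2b\eta}\qquad\text{if }\eta\leq\eta_0\text{ and }|\pi|\geq c_1/\eta .
\]

Let $|\ve|=N$ at some instant, with $N$ large, and take $\eta=N^{-1/(2\tilde n)}$. At that instant $W\leq bN^2$. Within the time $2b\eta\ln(bN^2)$ the solution reaches the set $|\pi|\leq c_1/\eta$, on which $|\ve|\leq c_1\eta^{-\tilde n}=c_1\sqrt N$. So there is $N_1$ such that, for each $N\geq N_1$, the norm $|\ve|$ passes from $N$ to $N/2$ in a time at most $N^{-1/(4\tilde n)}$. Every solution thus meets the ball $|\ve|\leq N_1$ within the time $\sum_{j\geq0}(2^jN_1)^{-1/(4\tilde n)}<\infty$. Lemma~\ref{lem:key} with $N=N_1$ completes the proof. \hfill$\square$

\smallskip
The last lemma returns to the original time, including the set $\zeta=0$.

\begin{lemma}\label{lem:contr}
Let $E=0$ or $\nu=-1/\tilde n$. Suppose that for $|v|\leq\bar q$ every solution $\ve$ of \eqref{eq:scaled} is bounded and satisfies $|w|\leq1$ for all large $\tau$. Then there are $M\geq1$, $T>0$ and $c_0>0$ with the following property. Let $N>0$, and let \eqref{eq:err} be perturbed by $q_y$ and $d$ such that
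\begin{equation}\label{eq:size}
|(q_y)_i|\leq c_0N^{\bar r_i},\qquad|d_j|\leq c_0N^{r_j+\nu}\qquad\text{a.e., for all }i,j.
\end{equation}
If $\|X(t_0)\|_{\tilde\dn}\leq N$, then $\|X(t)\|_{\tilde\dn}\leq MN$ for all $t\geq t_0$. If $\|X(t_0)\|_{\tilde\dn}=N$, then $\|X\|_{\tilde\dn}$ reaches $N/2$ no later than at $t_0+TN^{-\nu}$.
\end{lemma}
\textit{Proof.} a) Consider an unperturbed solution with $\zeta(t_0)>0$. Let $[t_0,t_1)$ be the maximal interval on which it exists and $\zeta>0$. There \eqref{eq:scaled} holds with some measurable $v$, $|v|\leq\bar q$, so $\ve$ and $(\ln\xi)'$ are bounded. If $\tau$ were bounded on this interval, then $\xi$, $1/\xi$, $e$ and $t_1$ would be bounded too, contradicting maximality. Thus $\tau\to\infty$ as $t\to t_1$. For large $\tau$ we have $(\ln\xi)'=-\gamma$. Hence $\xi\to0$ and $e=\dn(\ln\xi)\ve\to0$ as $t\to t_1$.

b) Suppose that $\zeta\equiv0$ on an interval. Then $Ce\equiv0$ there by \eqref{eq:zero}. At $\zeta=0$ both the injection and $E$ act only on the last rows of the blocks, so $\dot e_j=e_{j+1}$ in all other rows. Therefore $e\equiv0$ on this interval. Consequently, if $\zeta(t_0)=0$ and $e(t_0)\neq0$, then $\zeta>0$ at instants arbitrarily close to $t_0$, and a) applies from each of them. So every maximal unperturbed solution comes arbitrarily close to the origin.

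c) We claim that, for some $M,T,c_0$, each solution with $\|X(0)\|_{\tilde\dn}=1$ and with \eqref{eq:size} for $N=1$ reaches the level $1/2$ by the time $T$, without exceeding $M$ before. Otherwise there is a counterexample $X_j$ for $M=T=1/c_0=j$, for each integer $j\geq1$. The right-hand side is locally bounded and upper semicontinuous in $(X,q_y,d)$, with compact convex values. By the Arzel\`a--Ascoli theorem and the closedness of the solution set \cite[\S7]{Filippov}, a subsequence converges to a maximal unperturbed solution $X$, uniformly on compact subintervals of the domain of $X$. By a) and b), $\|X(t_2)\|_{\tilde\dn}<1/2$ for some $t_2$. For large $j$ in the subsequence, the $X_j$ are then uniformly bounded on $[0,t_2]$ and reach the level $1/2$ there. This is a contradiction.

d) The dilation $\tilde\dn(s)$ multiplies $\xi$ by $e^s$ and leaves $w$ unchanged, and $e^{\nu s}\dn(s)E=E$. Hence $\tilde\dn(s)X(e^{\nu s}t)$ is again a solution, with $(q_y)_i$ and $d_j$ multiplied by $e^{\bar r_is}$ and $e^{(r_j+\nu)s}$. This extends c) to every $N>0$. Finally, suppose that $\|X(t_0)\|_{\tilde\dn}\leq N$ and $\|X(t)\|_{\tilde\dn}>MN$ for some $t>t_0$. Starting from the last instant before $t$ at which the norm equals $N$, the solution exceeds $MN$ before reaching $N/2$. This contradicts c). \hfill$\square$

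\subsection{The proof of Theorem \ref{thm:main}}
The LMI \eqref{eq:lmi1} with $Y=PL$ is feasible by Lyapunov's theorem. For \eqref{eq:lmi2}, apply Lemma~\ref{lem:feas} with $\mathcal G=\{G_{\dn}\}$ and $\beta>\rho c$, and multiply the resulting pair by a large constant.

Claim 1) follows from the invariance of $w$ under $\tilde\dn$ and from the identities $e^{\nu s}\dn(s)E=E$ and $e^{\nu s}\dn(s)\Pi=\Pi$. Claim 2) follows from \eqref{eq:zero} and the boundedness of $\varphi$, since $\Pi=0$ and $E=0$ in this case.

The equation for $\ve$ in \eqref{eq:scaled} has the form \eqref{eq:gen} with $G=G_{\dn}$ and $\Delta=(\gamma-\rho-\mu_1(w))G_{\dn}$. By \eqref{eq:slow}, $\|\Delta\|\leq\lambda$. So Lemma~\ref{lem:key} verifies the hypothesis of Lemma~\ref{lem:contr}, and steps a) and b) of the latter prove claim 4).

Apply Lemma~\ref{lem:contr} with $q_y=0$ and $d=0$. It gives $\|X(t)\|_{\tilde\dn}\leq M\|X(t_0)\|_{\tilde\dn}$ for $t\geq t_0$; in particular, no solution leaves the origin. With $N=\|X(0)\|_{\tilde\dn}>0$, its repeated use gives
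\begin{equation}\label{eq:halving}
\|X(t)\|_{\tilde\dn}\leq2^{-j}MN\qquad\text{for }t\geq t_j=T\sum_{i=0}^{j-1}(2^{-i}N)^{-\nu}.
\end{equation}
This proves global uniform asymptotic stability. For $\nu<0$ we have $t_j\leq TN^{-\nu}/(1-2^\nu)$ for all $j$. For $\nu=0$ we have $t_j=jT$. For $\nu>0$ we have $t_j\leq T(2^{-j}N)^{-\nu}/(2^\nu-1)$, which depends only on the level $2^{-j}N$ to be reached. This proves claim 3).

\subsection{The proof of Corollary \ref{cor:lmi}}
By the Schur complement, the pair given by Lemma~\ref{lem:feas} for $\beta>\alpha+\gamma c+\bar q^2c/\alpha$ solves \eqref{eq:lmi3}. For any solution of \eqref{eq:lmi3}, put $U=\ve^\top P\ve$. As in \eqref{eq:far}, the choice of $\kappa$ gives
\[
\ve^\top P\big(\varphi(w)-Lw-\mu(w)G_{\dn}\ve\big)\leq0 .
\]
The strict inequality \eqref{eq:lmi3} then yields $U'\leq\alpha-(\alpha+c)U$ along \eqref{eq:scaled}, for some $c>0$. So the set $U\leq1$ is invariant and is reached at a finite $\tau$. In this set $|w|^2\leq U\leq1$. Thus Lemma~\ref{lem:contr} applies, and 1)--4) follow as above. If $U(0)\leq1$, then $\dot\xi=-\gamma\xi^{1+\nu}$ until $\xi$ vanishes, which gives the stated time.

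\subsection{The proof of Theorem \ref{thm:sharp}}
1) The number $\lambda$ does not depend on $\gamma$. So \eqref{eq:slow} holds for small $\gamma$, and Theorem~\ref{thm:main} applies.

2) Since $\bar q\,h(F)>1$, there are $T>0$ and $v_*$ with $|v_*|\leq\bar q$ such that the function $w_*(\tau)=\int_0^\tau Ce^{F(\tau-s)}Ev_*(s)\,ds$ satisfies
\[
J=\int_0^T(|w_*|-1)_+\,d\tau>0.
\]
Below $\gamma\leq1$, and the constants $c$ depend neither on $\gamma$ nor on the initial state. The function $\varphi(w)-Lw$ is globally Lipschitz and vanishes for $|w|\leq1$. Also $(|w|-1)_+\leq R\chi(|w|-1)+(|w|-R)_+$. Hence
\begin{equation}\label{eq:ex}
|\varphi(w)-Lw|\leq c\,(|w|-1)_+,\qquad(|w|-1)_+\leq c\,\mu(w)/\sqrt\gamma .
\end{equation}

Let $\ve_\pm$ be the solutions of \eqref{eq:scaled} with $v=\pm v_*$ and a common, arbitrary initial value. They exist on $[0,T]$, because $\varphi$ is bounded, $\mu\geq0$ and $G_{\dn}\succ0$. We claim that, for small $\gamma$, at least one of them satisfies
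\begin{equation}\label{eq:gain}
\int_0^T\mu(w)\,d\tau>2\gamma T.
\end{equation}
Suppose that neither does. Write $\ve_\pm'=F\ve_\pm\pm Ev_*+f_\pm$, where $f=\varphi(w)-Lw-(\mu-\gamma)G_{\dn}\ve$, and let $m_\pm=\max_{[0,T]}|\ve_\pm|$. By \eqref{eq:ex},
\[
\int_0^T(|w_\pm|-1)_+\,d\tau\leq c\sqrt\gamma,\qquad\int_0^T|f_\pm|\,d\tau\leq c\sqrt\gamma\,(1+m_\pm).
\]
The pair $(F,C)$ is observable, so $|\ve(0)|\leq c\int_0^T|Ce^{F\tau}\ve(0)|\,d\tau$. Variation of constants now gives
\[
m_\pm\leq c\left(1+\int_0^T(|w_\pm|+|f_\pm|)\,d\tau\right)\leq c+c\sqrt\gamma\,m_\pm .
\]
For small $\gamma$ this implies $m_\pm\leq c$ and $\int_0^T|f_\pm|\,d\tau\leq c\sqrt\gamma$. The free responses cancel in $w_+-w_-$, so $|\frac12(w_+-w_-)-w_*|\leq c\sqrt\gamma$ on $[0,T]$. The function $(|w|-1)_+$ is even, convex and $1$-Lipschitz. Therefore
\[
J\leq\frac12\int_0^T\big((|w_+|-1)_++(|w_-|-1)_+\big)\,d\tau+c\sqrt\gamma\leq c\sqrt\gamma,
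\]
which is false for small $\gamma$. The claim is proved.

On each interval $[jT,(j+1)T]$ choose the sign for which \eqref{eq:gain} holds. Then $\ln\xi$ increases by at least $\gamma T$ over each interval. Since $(\ln\xi)'\geq-\gamma$, we get $\xi\to\infty$. Also $t=\int\xi^{1/\tilde n}d\tau\to\infty$, so $q(t)=-v(\tau(t))$ is an admissible perturbation on $[0,\infty)$. By \eqref{eq:gain}, each interval contains an instant with $|w|>1$, at which $|Ce|\geq\min_i\xi^{\bar r_i}$. Hence $e$ is unbounded.

3) If $\rank E=k$, the range of $E$ is spanned by the last coordinate vectors of all blocks. Let a complex row vector $f$ satisfy $fF=sf$ and $fE=0$. Its last entry in each block is zero. For each index $j$ that is not the first in its block, the $j$-th column of $C$ vanishes, so $f_{j-1}=sf_j$. Thus $f=0$, and $(F,E)$ is controllable. The realization $(F,E,C)$ is then minimal, so its peak gain is finite only if $F$ is Hurwitz.

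\subsection{The proof of Theorem \ref{thm:fixed}}
Feasibility follows from Lemma~\ref{lem:feas} with $\mathcal G=\{I\pm G_0/\tilde n\}$. By \eqref{eq:theta}, $\theta\geq\theta_0\geq1$ and $\xi\theta^{\tilde n}\geq1$. Moreover, while $\xi>0$, we have $(\ln\theta)'=\nu(\tau)(\ln\xi)'$ almost everywhere, with $\nu(\tau)\in\{\pm1/\tilde n\}$. By \eqref{eq:id}, the variable $\ve=\xi^{-1}\theta^{-G_0}e$ solves \eqref{eq:gen} with $\rho=0$ and
\[
G=I+\nu(\tau)G_0,\qquad v=-\frac{q}{\xi\theta^{\tilde n}},\qquad\Delta=(\gamma-\mu_1(w))G+EK\theta^{G_0-\tilde nI}.
\]
Here $|v|\leq\bar q$ and $\|G\|\leq2$. For $\eta\in(0,1]$,
\[
\|\eta^{G_0}\Delta\eta^{-G_0}\|\leq2(\gamma+\delta)+\big\|EK\theta^{G_0-\tilde nI}\eta^{(\tilde n-1)I-G_0}\big\|\leq\frac\lambda2+\frac{\|EK\|}{\theta_0}\leq\lambda .
\]
By Lemmas~\ref{lem:key} and \ref{lem:unif}, $\ve$ is bounded and $|w|\leq1$ for $\tau\geq\tau^*$, where $\tau^*$ does not depend on $\theta_0$.

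Steps a) and b) in the proof of Lemma~\ref{lem:contr} remain valid, because $\theta=\xi^\nu$ for $\xi\leq\theta_0^{-\tilde n}$ and $EKe$ acts only on the last rows of the blocks. Starting from any instant with $\xi>0$, the value $\tau^*$ is reached within the time $\tau^*/\theta_0$. After that $\dot\xi=-\gamma\xi\theta$, so $X$ reaches zero within the further time
\[
\int_0^\infty\frac{d\xi}{\gamma\xi\theta(\xi)}=\frac{2\tilde n}{\gamma\theta_0}.
\]
By step b), the same total bound holds if $\xi(0)=0$ and $e(0)\neq0$.

It remains to prove stability, which also shows that $X$ stays at zero. The system \eqref{eq:err} for the matched triple $(A_0,E,C)$ satisfies the conditions of Theorem~\ref{thm:main}. Let $M$ and $c_0$ be its constants from Lemma~\ref{lem:contr}. Choose $N_0>0$ such that $\|X\|_{\tilde\dn}\leq N_0$ implies $\xi\leq\theta_0^{-\tilde n}$ and $|EKe|\leq c_0$. In this neighborhood $X$ solves \eqref{eq:err} perturbed by $d=EKe$. The nonzero entries of $d$ have $r_j+\nu=0$, so \eqref{eq:size} holds for every $N>0$. Hence $\|X(t_0)\|_{\tilde\dn}\leq N<N_0/M$ implies $\|X(t)\|_{\tilde\dn}\leq MN$ for all $t\geq t_0$.

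\subsection{The proof of Corollary \ref{cor:iss}}
Let $N_*$ be the infimum of the numbers $N>0$ satisfying \eqref{eq:size}. All exponents in \eqref{eq:size} are positive, except for those of the entries of $\Pi d$, which are zero. For these entries \eqref{eq:size} holds by assumption. Thus $N_*$ is bounded by a $\mathcal K$ function of $\|(q_x,q_y)\|_{L^\infty}$.

Lemma~\ref{lem:contr} applies at every level above $N_*$. With the times $t_j$ from \eqref{eq:halving}, it gives
\[
\|X(t)\|_{\tilde\dn}\leq M\max\{2^{-j}\|X(0)\|_{\tilde\dn},\,N_*\}\qquad\text{for }t\geq t_j,\quad j\geq0.
\]
This uniform boundedness and uniform convergence imply the ISS estimate. For $\nu\leq0$ all exponents in \eqref{eq:size} are at most $1$. So $N_*\leq c\|q_y\|_{L^\infty}$ if $q_x=0$ and the noise is small. The accuracy bound follows from $|e_j|\leq\|X\|_{\tilde\dn}^{r_j}$.

\begin{thebibliography}{99}
\bibitem{Aldana} R. Aldana-L\'opez. Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250, 2026.
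\bibitem{APA08} V. Andrieu, L. Praly, A. Astolfi. Homogeneous approximation, recursive observer design, and output feedback. \emph{SIAM J. Control Optim.}, 47, 2008.
\bibitem{APA09} V. Andrieu, L. Praly, A. Astolfi. High gain observers with updated gain and homogeneous correction terms. \emph{Automatica}, 45, 2009.
\bibitem{AndrieuPrieur} V. Andrieu, C. Prieur. Uniting two control Lyapunov functions for affine systems. \emph{IEEE Trans. Autom. Control}, 55, 2010.
\bibitem{Bhat} S. P. Bhat, D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. \emph{Math. Control Signals Systems}, 17, 2005.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{Brockett} R. W. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Trans. Autom. Control}, 45, 2000.
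\bibitem{CruzMoreno} E. Cruz-Zavala, J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. \emph{IEEE Trans. Autom. Control}, 64, 2019.
\bibitem{Filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Holloway} J. Holloway, M. Krstic. Prescribed-time observers for linear systems in observer canonical form. \emph{IEEE Trans. Autom. Control}, 64, 2019.
\bibitem{Jbara} A. Jbara, A. Levant, A. Hanan. Filtering homogeneous observers in control of integrator chains. \emph{Int. J. Robust Nonlinear Control}, 31, 2021.
\bibitem{Levant03} A. Levant. Higher-order sliding modes, differentiation and output-feedback control. \emph{Int. J. Control}, 76, 2003.
\bibitem{Levant05} A. Levant. Homogeneity approach to high-order sliding mode design. \emph{Automatica}, 41, 2005.
\bibitem{Luenberger} D. G. Luenberger. Observing the state of a linear system. \emph{IEEE Trans. Military Electronics}, 8, 1964.
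\bibitem{Melendez} R. Mel\'endez P\'erez. \emph{Bl-homogeneous sliding-mode observers design for MIMO linear systems}. Master's thesis, UNAM, 2022.
\bibitem{Moreno22} J. A. Moreno. Arbitrary-order fixed-time differentiators. \emph{IEEE Trans. Autom. Control}, 67, 2022.
\bibitem{Morse} A. S. Morse. Structural invariants of linear multivariable systems. \emph{SIAM J. Control}, 11, 1973.
\bibitem{Nekhoroshikh} A. Nekhoroshikh et al. In \emph{Proc. IEEE Conference on Decision and Control}, 2022 (as cited in \cite{Ping}).
\bibitem{Niederwieser} H. Niederwieser, M. Tranninger, R. Seeber, M. Reichhartinger. Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form. arXiv:2107.12846, 2021.
\bibitem{Perruquetti} W. Perruquetti, T. Floquet, E. Moulay. Finite-time observers: application to secure communication. \emph{IEEE Trans. Autom. Control}, 53, 2008.
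\bibitem{Ping} X. Ping, K. Zimenko, A. Polyakov, D. Efimov. Filtering homogeneous observer for MIMO system. arXiv:2401.03135, 2024.
\bibitem{Praly} L. Praly. Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. \emph{IEEE Trans. Autom. Control}, 48, 2003.
\bibitem{Seeber23} R. Seeber. Closed-form stability conditions and differentiation error bounds for Levant's arbitrary order robust exact differentiator. \emph{IFAC-PapersOnLine}, 56, 2023.
\bibitem{SeeberHorn} R. Seeber, M. Horn. Necessary and sufficient stability criterion for the super-twisting algorithm. In \emph{Proc. Int. Workshop on Variable Structure Systems}, 2018.
\bibitem{Stilwell} D. J. Stilwell, W. J. Rugh. Interpolation of observer state feedback controllers for gain scheduling. \emph{IEEE Trans. Autom. Control}, 44, 1999.
\bibitem{Wang} S. Wang, A. Polyakov, G. Zheng. Generalized homogenization of linear observers: theory and experiment. \emph{Int. J. Robust Nonlinear Control}, 31, 2021.
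\bibitem{Zapf} M. Zapf, J. A. Moreno, M. Horn. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656, 2026.
\bibitem{Zimenko} K. Zimenko, A. Polyakov, D. Efimov, A. Kremlev. Homogeneity based finite/fixed-time observers for linear MIMO systems. \emph{Int. J. Robust Nonlinear Control}, published online 2022.
\end{thebibliography}
\end{document}
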